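# A Short Proof of In-Context Parameter Recovery for Parametric ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed and Yang proved that a single-head transformer of explicit size recovers the parameters of an ordinary differential equation (ODE) from noisy trajectory observations. Their argument uses chaining, localized Gaussian and Rademacher complexities, a uniform convergence theorem for empirical Hessians, and a tournament of soft comparisons. We give an elementary proof with the same assumptions, tolerances and architecture. The statistical rate follows by projecting the noise onto one subspace of dimension at most $p$, the number of unknown parameters. All other random quantities are needed only to constant accuracy, so scalar tail bounds and union bounds suffice. A telescoping sum replaces the tournament. The proof also removes a factor $\sqrt{\log n}$ from the error and the logarithm of the grid size from the depth.

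## 1 Introduction

Fitting a parametric ODE to noisy data is a least-squares problem that is usually nonconvex. In-context learning asks for one network with fixed weights that solves this problem for every member of a family

$$\dot x(t)=f_\omega(x(t),t),\qquad x(0)=x_0\in\mathbb R^m,\qquad \theta=(x_0,\omega)\in\Theta\subset\mathbb R^p. \tag{1}$$

The main theorem of Ahmed and Yang [1, Theorem 1] provides such a network. It is a transformer that searches a grid of $N$ parameters and then runs approximate gradient descent. With $n$ observations and local curvature $\mu$, its statistical error has order $\sqrt{p\log n/(\mu n)}$.

The dependence on $\mu$ is the delicate part. Dividing the gradient noise by the curvature gives a factor $M_1/\mu$, where $M_1$ bounds the sensitivity of the trajectory. To reach $1/\sqrt\mu$, the proof in [1] estimates the population excess risk by localized empirical process theory. This suggests a question: *can the full guarantee be proved without controlling any empirical process at the statistical scale?* We show that it can.

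### 1.1 Main contributions

**1. The rate from one chi-square variable.** We compare the noise with its projection onto the tangent space of the model at the true parameter (Lemma 6). This calculation replaces the vector-valued oracle inequality, the localized uniform law, both entropy integrals and the comparison of critical radii in [1].

**2. Concentration at constant accuracy.** The remaining probabilistic input is that the grid losses and the local Hessians lie within fixed margins of their means (Lemma 5). This needs neither chaining nor a general convergence theorem for derivatives.

**3. Initialization by a telescoping sum.** We accept the grid points of small loss and combine them with weights that sum to one by telescoping (Lemma 7). Two hidden layers replace the comparison tree of [1] and the induction over its levels.

**4. One module for the whole transformer.** Each stage of the estimator replaces a shared state by the sample mean of a feedforward network. A single lemma implements all the stages (Lemma 4).

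### 1.2 Related work

The closest work is [1], and we know of no other proof of its main theorem. We keep its two-stage design, grid, step size and analysis of inexact gradient descent. We also keep its smooth step function and its use of uniform attention to compute means. Everything needed from these ideas is proved below. Exact arithmetic with squared-ReLU units appears in [10], and transformers running inexact gradient descent appear in [2, 5].

Linearizing a nonlinear regression in its tangent plane is classical [3]. Exponential bounds at the parametric rate for the exact estimator are also known under other hypotheses [13, 14]. Lemma 6 combines this linearization with the device of absorbing a noise term into a negative quadratic, as in the offset method of Liang, Rakhlin and Sridharan [11]. Our net argument for Hessians is a constant-accuracy version of the one in [12]. Selection by prefix sums is standard in parallel computation [4], and related subnetworks for extracting nonzero entries occur in [7].

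**Organization.** Section 2 fixes the model and Section 3 states the results. Section 4 comments on the argument. The appendices contain all proofs.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a tensor $T=(T_1,\dots,T_m)$ with $p\times p$ slices, $\|T\|=\sup_{\|v\|=\|w\|=1}\|(v^\top T_aw)_a\|$. Jacobians in $\theta$ have $p$ rows.

### 2.1 ODE problem setup

Let $x(\theta,t)$ solve (1) on $[0,T_{\rm pred}]$, and let $\Theta$ be the closed ball of radius $D/2$ about the origin. The true parameter $\theta^*$ lies in a compact set $\Theta_0$ at distance $\rho_\partial>0$ from the complement of $\Theta$. The data are

$$Y_i=x(\theta^*,t_i)+\sigma\xi_i,\qquad t_i\sim\nu,\qquad \xi_i\sim N(0,I_m),\qquad i=1,\dots,n.$$

All times and noises are independent, $\sigma>0$ is fixed, and $\nu$ is a distribution on $[0,T_{\rm obs}]\subset[0,T_{\rm pred}]$. The input $\mathcal D^{(n)}$ is the matrix whose columns, or tokens, are $z_i=(t_i,Y_i)$.

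### 2.2 Transformer architecture

Let $\sigma_2(y)=\max\{y,0\}^2$. A *network* of depth $L\ge1$ alternates $L+1$ affine maps with $L$ hidden layers of $\sigma_2$ units. Its width is the largest dimension of a layer, including input and output. Parameter counts include every entry of every matrix and bias.

**Definition 1 (Single-head transformer).** A layer first applies a map $z\mapsto W_2\sigma_2(W_1z+b_1)+b_2$ to each token. It then applies

$$X\mapsto X+\mathsf VX\operatorname{softmax}_{\rm col}\big((\mathsf KX)^\top\mathsf QX\big),$$

with square matrices $\mathsf Q,\mathsf K,\mathsf V$. A transformer of depth $L$ is a composition of $L$ layers, whose dimensions may differ. Its width is the largest token or hidden dimension.

## 3 Theoretical results

### 3.1 Assumptions

Both assumptions are those of [1].

**Assumption 1 (Regularity).** The maps $x$, $\nabla_\theta x$ and $\nabla_\theta^2x$ exist and are jointly continuous. The last is $L_H$-Lipschitz in $\theta$ for every $t$.

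**Assumption 2 (Identifiability).** There are $\mu,\gamma>0$ and $\rho\in(0,\rho_\partial]$ such that, for each $\theta^*\in\Theta_0$, the function $S(\theta)=\mathbb E_{t\sim\nu}\|x(\theta,t)-x(\theta^*,t)\|^2$ satisfies:

- $\nabla^2S(\theta)\succeq\mu I_p$ when $\|\theta-\theta^*\|<\rho$;
- $S(\theta)\ge\gamma$ when $\theta\in\Theta$ and $\|\theta-\theta^*\|\ge\rho/4$.

### 3.2 Transformer construction for estimation and prediction

**Parameter estimation.** For $j=0,1,2$, let $M_j$ be the supremum of $\|\nabla_\theta^jx\|$ on $\Theta\times[0,T_{\rm obs}]$. Put

$$K=2M_1^2+4M_0M_2,\qquad B=1+M_0+\sigma(\sqrt m+1),\qquad h=\min\Big\{\frac\rho4,\sqrt{\frac{\gamma}{2K}}\Big\},$$

and let $N$ be the covering number of $\Theta$ at radius $h$.

As in [1], sizes are expressed through two given networks. On $\Theta\times[0,T_{\rm obs}]$, the solution network $F$ and the gradient network $(\widehat A,\widehat b)$ satisfy

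$$\|F-x\|\le\varepsilon_{\rm sol},\qquad \|\widehat A-2\nabla_\theta x\|_F^2+\|\widehat b-2(\nabla_\theta x)x\|^2\le\varepsilon_{\rm grad}^2. \tag{2}$$

Their depths, widths and parameter counts are $L_{\rm sol},W_{\rm sol},P_{\rm sol}$ and $L_{\rm grad},W_{\rm grad},P_{\rm grad}$.

**Theorem 1 (Parameter estimation).** *Suppose Assumptions 1 and 2 hold, and*

$$\varepsilon_{\rm sol}=2\Big(\sqrt{M_0^2+\gamma/32}-M_0\Big),\qquad \varepsilon_{\rm grad}<\frac{3\rho\mu}{8B}. \tag{3}$$

*Given $\varepsilon_{\rm gd}\in(0,1)$, let $I$ be the least positive integer with $\big(\tfrac{K}{K+\mu}\big)^I\rho/2\le\varepsilon_{\rm gd}$. There is a single-head transformer $\mathcal T_{\rm est}$ with*

$$\begin{aligned}
\operatorname{depth}(\mathcal T_{\rm est})&=L_{\rm sol}+5+I(L_{\rm grad}+2),\\
\operatorname{width}(\mathcal T_{\rm est})&=O(NW_{\rm sol}+W_{\rm grad}),\\
\#\operatorname{params}(\mathcal T_{\rm est})&=O(N^2P_{\rm sol}+IP_{\rm grad}),
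\end{aligned} \tag{4}$$

*whose output has the form $\widehat\theta\,\mathbf 1_n^\top$ for every $n$. For all $\alpha\in(0,1/7)$, $n>\mathfrak N(\alpha)$ and $\theta^*\in\Theta_0$, with probability at least $1-5\alpha$, we have $\widehat\theta\in\Theta$ and*

$$\|\widehat\theta-\theta^*\|\le\frac{4\sigma\big(\sqrt p+\sqrt{2\log(1/\alpha)}\big)}{\sqrt{\mu n}}+\frac{2B\varepsilon_{\rm grad}}\mu+\varepsilon_{\rm gd}. \tag{5}$$

*The threshold $\mathfrak N(\alpha)$, given in (9), depends only on $\alpha$ and the model. The constant in the width is universal, and the constant in the parameter count depends only on $p$.*

This contains [1, Theorem 1]. The iteration count $I=O(\log(e/\varepsilon_{\rm gd}))$ is the one used there, so (4) gives the same size bounds without the $\log N$ term in the depth. The failure probability allowed there is $7\alpha$. Finally, since $n\ge2$, the first term of (5) is at most

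$$8\sigma\sqrt{\frac{(2p+1)\log n+(2p+1)\log\sqrt m+\log(1/\alpha)}{\mu n}},$$

so the constant $C(\sigma,D,M_0,M_1)$ of [1] may be taken to be $8\sigma$.

**Remark 1 (The noise level).** Our initializer uses the model constant $\sigma$ in a bias. Appendix D.3 removes this dependence at the cost of restoring the $\log N$ term.

**Trajectory prediction.** Append a query time $\tau$ to each token. Let $F'$ be a network approximating $x$ within $\varepsilon'$ on $\Theta\times[0,T_{\rm pred}]$, and let $M_1'$ be the supremum of $\|\nabla_\theta x\|$ on that set. Write $e_n$ for the right side of (5).

**Corollary 2 (Prediction and the joint task).** *Under the conditions of Theorem 1, there are single-head transformers that output $\widehat x(\tau)=F'(\widehat\theta,\tau)$, or the pair $(\widehat\theta,\widehat x(\tau))$, in every token. Their sizes are of the order of (4) plus the corresponding sizes of $F'$. On the event in Theorem 1,*

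$$\sup_{0\le\tau\le T_{\rm pred}}\|\widehat x(\tau)-x(\theta^*,\tau)\|\le\varepsilon'+M_1'e_n .$$

## 4 Discussion

The proof uses the data in two ways. Finding the basin of $\theta^*$ and certifying convexity there involve many parameter values, but require only constant accuracy. The rate requires accuracy $n^{-1/2}$, but involves only the tangent space at $\theta^*$. No estimate has to be both uniform and sharp, which is why elementary tail bounds are enough.

The differential equation enters only through Assumptions 1 and 2, so the proof applies to any regression function satisfying them. The pretraining bounds of [1] use the constructed transformer as a comparator in a separate generalization argument, which we do not revisit.

## References

[1] A. Ahmed and Y. Yang. In-context estimation and prediction for parametric ODEs. arXiv:2611.21268, 2026.

[2] Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

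[3] D. M. Bates and D. G. Watts. Relative curvature measures of nonlinearity. *J. Roy. Statist. Soc. B*, 42:1–25, 1980.

[4] G. E. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

[5] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

[6] R. DeVore, B. Hanin and G. Petrova. Neural network approximation. *Acta Numerica*, 30:327–444, 2021.

[7] A. Dutta, I. Safran and P. Valiant. The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338, 2000.

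[10] B. Li, S. Tang and H. Yu. PowerNet: Efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. *J. Math. Study*, 53:159–191, 2020.

[11] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[12] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46:2747–2774, 2018.

[13] A. Sieders and K. Dzhaparidze. A large deviation result for parameter estimators and its application to nonlinear regression analysis. *Ann. Statist.*, 15:1031–1049, 1987.

[14] V. Spokoiny. Parametric estimation. Finite sample theory. *Ann. Statist.*, 40:2877–2909, 2012.

# Appendices

**Overview.** Appendix A decomposes the empirical loss. Appendix B states the textbook bounds we use and builds the transformer module. Appendix C analyzes the estimator, and Appendix D assembles the transformer.

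## A Notations and definitions

Fix $\theta^*\in\Theta_0$ and $\alpha\in(0,1/7)$. Put $u=\log(1/\alpha)>1$, and let $\mathcal B\subset\Theta$ be the closed ball of radius $\rho$ about $\theta^*$.

Identify a function of time with its values at $t_1,\dots,t_n$. Equip $(\mathbb R^m)^n$ with the inner product $\langle a,b\rangle_n=\frac1n\sum_ia_i^\top b_i$ and its norm $\|\cdot\|_n$. With $g_\theta=x(\theta,\cdot)-x(\theta^*,\cdot)$, the empirical loss is

$$R_n(\theta):=\|x(\theta,\cdot)-Y\|_n^2=S_n(\theta)-Z_n(\theta)+\sigma^2\|\xi\|_n^2, \tag{6}$$

where $S_n(\theta)=\|g_\theta\|_n^2$ and $Z_n(\theta)=2\sigma\langle\xi,g_\theta\rangle_n$. Both terms vanish at $\theta^*$, and $\mathbb ES_n=S$.

The tensor norm satisfies $\|\sum_ac_aT_a\|\le\|c\|\|T\|$. Hence the matrix

$$\nabla_\theta^2\|g_\theta(t)\|^2=2\nabla_\theta x\,\nabla_\theta x^\top+2\sum_{a=1}^mg_{\theta,a}(t)\,\nabla_\theta^2x_a \tag{7}$$

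has norm at most $K$ and is $(6M_1M_2+4M_0L_H)$-Lipschitz in $\theta$. Its expectation is $\nabla^2S(\theta)$. With Assumption 2 and continuity, this gives $\mu I_p\preceq\nabla^2S\preceq KI_p$ on $\mathcal B$.

Let $\mathsf P$ be the orthogonal projection of $(\mathbb R^m)^n$ onto the tangent space $\{\nabla_\theta x(\theta^*,\cdot)^\top\Delta:\Delta\in\mathbb R^p\}$. It depends on the times but not on the noise. Put

$$s=\sigma(\sqrt p+\sqrt{2u})/\sqrt n .$$

Finally, fix an $h$-net $\theta_1,\dots,\theta_N$ of $\Theta$, the same for every $\theta^*$. Projecting onto $\Theta$ if necessary, we take its points in $\Theta$. The *grid losses* are $\ell_j=\|F(\theta_j,\cdot)-Y\|_n^2$.

## B Background Results

Say that a random variable has *scale $v$* in either of two cases:

- it is the centered average of $n$ independent variables bounded by $v$ in absolute value;
- given the times, it is a centered Gaussian with variance at most $v^2/n$.

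**Lemma 3 (Textbook bounds).**

*(a) If $X$ has scale $v$, then $\mathbb P(|X|>\epsilon)\le2\exp(-n\epsilon^2/(2v^2))$.*

*(b) If $X\sim\chi_k^2$, each of the events $X>k+2\sqrt{ku}+2u$ and $X<k-2\sqrt{ku}$ has probability at most $e^{-u}$. In particular, $\mathbb P(\sqrt X>\sqrt k+\sqrt{2u})\le e^{-u}$.*

*(c) A subset of a ball of radius $R$ in $\mathbb R^p$ contains an $r$-net of itself with at most $(1+2R/r)^p$ points.*

Part (a) is Hoeffding's inequality [8] or the Gaussian tail bound. Part (b) is [9, Lemma 1], and (c) is the usual comparison of volumes.

One hidden layer multiplies two affine functions of its input with four units:

$$4ab=\sigma_2(a+b)+\sigma_2(-a-b)-\sigma_2(a-b)-\sigma_2(b-a). \tag{8}$$

Taking $b=1$ copies a coordinate through the layer.

**Lemma 4 (Averaging module).** *Let $\Phi:\mathbb R^k\times\mathbb R^d\to\mathbb R^{k'}$, with $k\ge0$, be a network of depth $L$ and width $W$ with $P$ parameters. There is a single-head transformer that, for every $n$ and every shared state $v$, acts on tokens by*

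$$(v,z_i)\longmapsto\Big(\frac1n\sum_{j=1}^n\Phi(v,z_j),\ z_i\Big).$$

*It has depth $L+1$, width at most $8W$, and $O(P+k'^2)$ parameters, with a constant depending only on $d$. The block $z_i$ may be omitted from the output.*

*Proof.* Copy $z$ through $\Phi$ using $4d$ extra units per layer, and add $k'$ zero outputs. The resulting network computes $(0,z,\Phi(v,z))$ with $O(P)$ parameters.

Turn each of its hidden layers into a transformer layer with zero attention matrices. The affine map between hidden layers of widths $w$ and $w'$ can be placed at the end of the earlier transformer layer or at the start of the later one, with an identity map in the other position. Choose the placement that makes the token dimension $\min\{w,w'\}$. The identity and attention matrices then have $O(ww')$ entries, no more in order than the affine map itself.

In layer $L$, keep $\mathsf Q=\mathsf K=0$, so that all attention weights equal $1/n$, and let $\mathsf V$ send the third block to the first. This writes the sample mean into the first block. One more layer copies the blocks to be kept. These two steps use $O((k'+d)^2)$ parameters and width at most $4(k'+d)\le8W$. ∎

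## C Proofs for Statistical Parameter Recovery

Put $M_F=2M_0+\varepsilon_{\rm sol}$ and $\Lambda=12M_1M_2+(8M_0+4\sigma\sqrt m)L_H$. For a sufficiently large universal constant $C_0$, define

$$\begin{aligned}
\mathfrak N(\alpha)=C_0\bigg[&\frac{(M_F^2+\sigma M_F)^2(\log N+u)+m\sigma^4u}{\gamma^2}\\
&+\Big(\frac{(K+\sigma M_2)^2}{\mu^2}+\frac{\sigma^2}{\mu\rho^2}\Big)\Big(p\log\Big(e+\frac{\rho\Lambda}\mu\Big)+u\Big)\bigg].
\end{aligned} \tag{9}$$

From now on $n>\mathfrak N(\alpha)$. Since $K\ge\mu$, the second line of (9) ensures

$$n\ge2u,\qquad sM_2\le\mu/16,\qquad 4s/\sqrt\mu\le\rho/4. \tag{10}$$

### C.1 Concentration and localization

**Lemma 5 (The good event).** *With probability at least $1-5\alpha$, all of the following hold:*

- *(E1) $\|\xi\|_n\le\sqrt m+1$ and $\sigma\|\mathsf P\xi\|_n\le s$;*
- *(E2) $|\ell_j-\mathbb E\ell_j|\le\gamma/8$ for every $j$;*
- *(E3) $\|\nabla^2(S_n-S)\|\le\mu/4$ and $\|\nabla^2Z_n\|\le\mu/4$ on $\mathcal B$.*

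*Proof.* **Noise.** The variable $n\|\xi\|_n^2$ is $\chi^2_{mn}$. Given the times, $n\|\mathsf P\xi\|_n^2$ is chi-square with at most $p$ degrees of freedom. By Lemma 3(b) and $n\ge2u$, outside an event of probability at most $3\alpha$ we have (E1) and

$$\sigma^2\big|\|\xi\|_n^2-m\big|\le4\sigma^2\sqrt{mu/n}\le\gamma/24 .$$

**Grid losses.** The function $f_j=F(\theta_j,\cdot)-x(\theta^*,\cdot)$ is bounded by $M_F$, and

$$\ell_j-\mathbb E\ell_j=\big(\|f_j\|_n^2-\mathbb E\|f_j\|_n^2\big)-2\sigma\langle\xi,f_j\rangle_n+\sigma^2\big(\|\xi\|_n^2-m\big).$$

The first two terms have scales $M_F^2$ and $2\sigma M_F$. By Lemma 3(a), a union bound and (9), all $2N$ such terms have absolute value at most $\gamma/24$, except with probability $\alpha$. This gives (E2).

**Hessians.** Let $H$ denote either $\nabla^2(S_n-S)$ or

$$\nabla^2Z_n=\frac{2\sigma}n\sum_{i,a}\xi_{i,a}\nabla^2_\theta x_a(\cdot,t_i).$$

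By (7) and Assumption 1, both are $\Lambda$-Lipschitz when (E1) holds. For fixed $\theta$ and a fixed unit vector $w$, the variable $w^\top H(\theta)w$ has scale $K$ or $2\sigma M_2$, respectively.

Take a $1/4$-net of the unit sphere and a $\mu/(8\Lambda)$-net of $\mathcal B$, the latter being one point if $\Lambda=0$. There are at most $9^p(1+16\rho\Lambda/\mu)^p$ pairs $(w,\theta)$. By Lemma 3(a), a union bound and (9), we have $|w^\top H(\theta)w|\le\mu/16$ for all pairs and both choices of $H$, except with probability $\alpha$.

Replacing a unit vector by its nearest net point changes the quadratic form by at most $\|H(\theta)\|/2$. Hence $\|H\|\le\mu/8$ on the net of $\mathcal B$, and the Lipschitz bound gives (E3). ∎

The rest of the argument is deterministic and takes place on this event. By (6) and (E3),

$$\tfrac\mu2I_p\preceq\nabla^2R_n\preceq\big(K+\tfrac\mu2\big)I_p\quad\text{on }\mathcal B. \tag{11}$$

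**Lemma 6 (Tangent-space bound).** *The minimizer $\bar\theta$ of $R_n$ over $\mathcal B$ satisfies $\|\bar\theta-\theta^*\|\le4s/\sqrt\mu\le\rho/4$. In particular, $\nabla R_n(\bar\theta)=0$.*

*Proof.* Let $\Delta=\bar\theta-\theta^*$ and $v=\nabla_\theta x(\theta^*,\cdot)^\top\Delta$. Since $v$ lies in the tangent space, (E1) gives $\sigma\langle\xi,v\rangle_n\le s\|v\|_n$. Taylor's formula for $x$ gives $\|v\|_n\le\|g_{\bar\theta}\|_n+\frac12M_2\|\Delta\|^2$. Expanding $Z_n$ at $\theta^*$ and using (E3) and (10), we obtain

$$Z_n(\bar\theta)\le2\sigma\langle\xi,v\rangle_n+\frac\mu8\|\Delta\|^2\le2s\|g_{\bar\theta}\|_n+\frac{3\mu}{16}\|\Delta\|^2 .$$

Strong convexity (11) and the minimality of $\bar\theta$ now yield

$$\frac\mu4\|\Delta\|^2\le R_n(\theta^*)-R_n(\bar\theta)=Z_n(\bar\theta)-\|g_{\bar\theta}\|_n^2\le s^2+\frac{3\mu}{16}\|\Delta\|^2,$$

where the last step uses $2sy-y^2\le s^2$. Thus $\|\Delta\|\le4s/\sqrt\mu$. By (10), $\bar\theta$ is interior to $\mathcal B$, so the gradient vanishes there. ∎

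### C.2 Initialization and gradient descent

Let $G(y)=2\sigma_2(y)-4\sigma_2(y-\frac12)+2\sigma_2(y-1)$. Its derivative is a nonnegative tent supported on $[0,1]$. So $G$ is nondecreasing, with $G(0)=0$ and $G=1$ on $[1,\infty)$. Define

$$a_j=\sigma_2\Big(3-\frac{4(\ell_j-m\sigma^2)}\gamma\Big),\qquad c_j=G\Big(\sum_{i\le j}a_i\Big)-G\Big(\sum_{i<j}a_i\Big),\qquad \theta^{(0)}=\sum_{j=1}^Nc_j\theta_j. \tag{12}$$

**Lemma 7 (Telescoping initializer).** *We have $\|\theta^{(0)}-\theta^*\|<\rho/4$.*

*Proof.* We have $\mathbb E\ell_j=m\sigma^2+\mathbb E_t\|F(\theta_j,t)-x(\theta^*,t)\|^2$. By (2) and (3), the last expectation differs from $S(\theta_j)$ by at most $\varepsilon_{\rm sol}^2+4M_0\varepsilon_{\rm sol}=\gamma/8$. With (E2), this gives

$$|\ell_j-m\sigma^2-S(\theta_j)|\le\gamma/4 .$$

The grid point nearest to $\theta^*$ has $S(\theta_j)\le M_1^2h^2\le\gamma/4$. For this point $\ell_j-m\sigma^2\le\gamma/2$, so $a_j\ge1$. A grid point at distance at least $\rho/4$ has $S(\theta_j)\ge\gamma$. For such a point $\ell_j-m\sigma^2\ge3\gamma/4$, so $a_j=0$ and hence $c_j=0$.

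The weights $c_j$ are nonnegative, and their sum telescopes to $G(\sum_ja_j)=1$. Therefore $\theta^{(0)}$ is a convex combination of points at distance less than $\rho/4$ from $\theta^*$. ∎

With $\eta=2/(K+\mu)$, define the iterates

$$\theta^{(k+1)}=\theta^{(k)}-\frac\eta n\sum_{i=1}^n\Big[\widehat b(\theta^{(k)},t_i)-\widehat A(\theta^{(k)},t_i)Y_i\Big]. \tag{13}$$

**Lemma 8 (Inexact gradient descent).** *Put $q=K/(K+\mu)$ and $\delta=2B\varepsilon_{\rm grad}/\mu$. For every $k\ge0$, we have $\theta^{(k)}\in\mathcal B$ and*

$$\|\theta^{(k)}-\bar\theta\|\le q^k\rho/2+(1-q^k)\delta. \tag{14}$$

*Proof.* By (3), $\delta<3\rho/4$, so (14) and Lemma 6 imply $\theta^{(k)}\in\mathcal B$. Lemmas 6 and 7 give (14) for $k=0$. Suppose it holds for $k$.

By (11), the map $\theta\mapsto\theta-\eta\nabla R_n(\theta)$ has Jacobian of norm at most $q$ on $\mathcal B$. By Lemma 6 it fixes $\bar\theta$. By (2) and (E1), the update (13) differs from this map by at most

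$$\eta\,\varepsilon_{\rm grad}(1+\|Y\|_n)\le\eta B\varepsilon_{\rm grad}=(1-q)\delta .$$

Hence $\|\theta^{(k+1)}-\bar\theta\|\le q\|\theta^{(k)}-\bar\theta\|+(1-q)\delta$, which gives (14) for $k+1$. ∎

## D Proofs for Transformer-based Approximation

### D.1 Proof of Theorem 1

Set $\widehat\theta=\theta^{(I)}$. On the event of Lemma 5, Lemmas 6 and 8 give $\widehat\theta\in\Theta$ and

$$\|\widehat\theta-\theta^*\|\le4s/\sqrt\mu+\delta+\varepsilon_{\rm gd},$$

which is (5).

To compute $\widehat\theta$, start from the tokens $z_i=(t_i,Y_i)$ with an empty shared state. Apply Lemma 4 to the following networks in turn.

1. **Grid losses:** $(t,Y)\mapsto(\|F(\theta_j,t)-Y\|^2)_{j\le N}$. Run $N$ copies of $F$ in parallel, with $\theta_j$ absorbed into the first bias. Carry $Y$ alongside and square the residuals by (8). This network has depth $L_{\rm sol}+1$, width $O(NW_{\rm sol})$ and $O(N^2P_{\rm sol})$ parameters.

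2. **Initialization:** $(\ell,t,Y)\mapsto\theta^{(0)}$. Formula (12) is a network with two hidden layers, of $N$ and $3N$ units, and $O(N^2)$ parameters. Its value is the same in every token, so averaging leaves it unchanged.

3. **Gradient step, repeated $I$ times:** $(\theta,t,Y)\mapsto\theta-\eta[\widehat b(\theta,t)-\widehat A(\theta,t)Y]$. Run the gradient network, carry $(\theta,Y)$ alongside, and form the $pm$ products by (8). This network has depth $L_{\rm grad}+1$, width $O(W_{\rm grad})$ and $O(P_{\rm grad})$ parameters.

The successive shared states are $\ell,\theta^{(0)},\dots,\theta^{(I)}$. Omitting $z_i$ in the last module leaves $\widehat\theta\,\mathbf 1_n^\top$. The size bounds of Lemma 4 give (4). No weight depends on $n$, $\alpha$ or $\theta^*$. ∎

### D.2 Proof of Corollary 2

Use the same construction with $z_i=(t_i,Y_i,\tau)$, keeping $z_i$ after the last gradient step. Apply Lemma 4 once more, to the network $F'(\theta,\tau)$ or $(\theta,F'(\theta,\tau))$. On the event in Theorem 1 we have $\widehat\theta\in\Theta$, so for every $\tau$,

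$$\|F'(\widehat\theta,\tau)-x(\theta^*,\tau)\|\le\varepsilon'+M_1'\|\widehat\theta-\theta^*\|.\qquad∎$$

### D.3 Weights independent of the noise level

This subsection proves Remark 1 and is not needed for Theorem 1. Put $\kappa=\gamma/(12\lceil\log_2N\rceil)$ and

$$\psi(y)=\frac{\sigma_2(y+\kappa)-\sigma_2(y-\kappa)}{4\kappa}.$$

Then $\psi(y)=y_+$ for $|y|\ge\kappa$, and otherwise both lie in $[0,\kappa]$. So $a-\psi(a-b)$ is within $\kappa$ of $\min\{a,b\}$. The usual binary tree for a minimum [6] therefore computes a number $\ell_\circ$ within $\gamma/12$ of $\min_j\ell_j$. It has $\lceil\log_2N\rceil$ layers of geometrically decreasing width, and hence $O(N^2)$ parameters.

Keep $\ell_\circ$ in the shared state, recompute the grid losses, and use $a_j=\sigma_2\big(2-12(\ell_j-\ell_\circ)/\gamma\big)$ in (12). A point of least loss has $a_j\ge1$. By the proof of Lemma 7, a point at distance at least $\rho/4$ from $\theta^*$ has $\ell_j\ge\min_i\ell_i+\gamma/4$, so $a_j=0$. Lemma 7 and the rest of the proof then apply unchanged. The depth becomes $O(L_{\rm sol}+\log N+IL_{\rm grad})$, and the other bounds in (4) are unaffected. ∎
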